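# A short proof of the oracle property of the adaptive group lasso in additive mixed models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lai, Huang and Lee (2012, Theorem 1) showed that an adaptive group lasso selects the nonzero components of a Gaussian additive mixed model, equals the oracle estimate with probability tending to one, and attains the spline rates of convergence. Their setting has a known covariance of bounded norm, a fixed number of identifiable nonzero components, and a suitable initial estimate and penalty level. We prove the whole theorem from one quadratic identity, Markov's inequality and textbook properties of B-splines, and remove the penalty term from the rates. Their second theorem, on tuning by the Bayesian information criterion (BIC), is shown to be false as stated. We prove a corrected form under two further conditions: the full design is well conditioned with at most $n/2$ columns, and the number of knots grows fast enough.

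**AMS 2000 subject classifications:** Primary 62G08.

**Keywords and phrases:** Adaptive group lasso, additive mixed model, Bayesian information criterion, oracle property.

## 1. Introduction

This paper concerns the selection of fixed effects in the additive mixed model

$$Y_i=\mu+\sum_{p=1}^P f_p(X_{ip})+\sum_{q=1}^Q u_qZ_{iq}+\epsilon_i,\qquad i=1,\dots,n. \tag{1}$$

The functions $f_p$ are unknown, and $P$ may grow with $n$. Given the covariates, $Zu+\epsilon$ is $N(0,V)$, where

$$V=\sigma^2(I+ZGZ')\succeq\sigma^2I .$$

As in the two theorems of Lai, Huang and Lee (2012), hereafter LHL, we take $G$ to be known and $\mu=0$.

The estimator of LHL combines the group penalty of Yuan and Lin (2006) with a truncated form of the adaptive weights of Zou (2006). Their Theorem 1 describes its behavior, with a proof adapted from Huang *et al.* (2010). That proof obtains selection consistency from an auxiliary penalized estimator, then checks equality with the oracle estimate, and then derives the rates from a separate basic inequality. It rests on six lemmas. These import maximal inequalities from van de Geer (2008) and van der Vaart and Wellner (1996), and eigenvalue bounds from Zhou *et al.* (1998) and Huang *et al.* (2010). We know of no other proof of the theorem.

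Tuning by BIC has also been studied. Wang *et al.* (2007) treat the SCAD penalty. Lian (2011) treats additive spline models, with a criterion that counts the selected components. LHL use the divergence of the fitted values instead; see Vaiter *et al.* (2012) and Bernardi *et al.* (2025) for formulas of this kind.

Our goal is a simpler proof of Theorem 1 of LHL. We first prove equality with the oracle estimate, by an identity that also gives uniqueness of the minimizer. Everything else is then a statement about least squares. The auxiliary estimator, the basic inequality and all the imported probabilistic results disappear. The bounds on the random design are proved directly, using the fact that B-splines are nonnegative and sum to one.

The ingredients have precedents. Testing optimality at the oracle estimate appears in part 2 of LHL's proof and, in general form, in Fan *et al.* (2014, Theorem 1). Bounding a Gram matrix by a second moment is familiar from Newey (1997). Chi-square bounds for group scores are standard; see Lounici *et al.* (2011). Our contribution is to show that these elementary steps suffice for the whole theorem.

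Sections 2 and 3 define the estimator and the criterion, and Section 4 states the results. Section 5 gives a counterexample to Theorem 2 of LHL, which explains why our version of that theorem differs from theirs. Proofs are in the appendix. The proof of Theorem 1 consists of Appendix B and the first proof in Appendix C.

## 2. B-spline representation of the fixed effects

The letters $c,C$ denote positive constants, free of $n$ and $p$, which may change between occurrences. We write $\|\cdot\|$ for the Euclidean, operator or $L^2[0,1]$ norm. Let $A_T=\{p:\|f_p\|>0\}$, and let $A_0$ be its complement.

For each $p$, let $\phi_{p1},\dots,\phi_{pm}$ be normalized B-splines of fixed order $d_0$ on $[0,1]$. If the ratio of the largest to the smallest knot spacing is bounded, then

$$\phi_{pj}\ge0,\qquad \sum_j\phi_{pj}=1,\qquad \int\phi_{pj}\le \frac Cm,\qquad \frac cm\|a\|^2\le\Big\|\sum_ja_j\phi_{pj}\Big\|^2\le\frac Cm\|a\|^2 . \tag{2}$$

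Moreover, a function of Hölder smoothness $d\le d_0$ is within $Cm^{-d}$ of some spline in the supremum norm. See de Boor (2001, Chapters IX–XII) and DeVore and Lorentz (1993, Chapter 5). These deterministic facts are all that we quote about splines.

The coefficient vectors are subject to the centering constraint

$$\sum_{i=1}^n\sum_{j=1}^m\beta_{pj}\phi_{pj}(X_{ip})=0. \tag{3}$$

Let $X_p$ be the matrix $[\phi_{pj}(X_{ip})]_{ij}$ restricted to this subspace. We use orthonormal coordinates there, so $X_p$ has $m-1$ centered columns and coefficient norms are unchanged. Put $X_A=[X_p,\ p\in A]$ and $X=[X_1,\dots,X_P]$.

For $p\in A_T$, take a spline approximation of $f_p$ and subtract its sample mean. Under the conditions of Section 4, the sample mean of $f_p$ is $O_p(n^{-1/2})$. The resulting coefficients $\beta_p$ therefore satisfy (3) and

$$\Big\|f_p-\sum_j\beta_{pj}\phi_{pj}\Big\|_\infty=O_p(m^{-d}+n^{-1/2}). \tag{4}$$

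The target $\beta$ is any such choice, with $\beta_p=0$ for $p\in A_0$.

## 3. Estimation and choice of tuning parameters

### 3.1. The adaptive group lasso

Given an initial estimate $\tilde\beta$ and $\lambda,\nu>0$, the estimate $\hat\beta=\hat\beta_{\lambda,\nu}$ minimizes

$$S(a)=\frac12\|V^{-1/2}(Y-Xa)\|^2+\lambda\sum_{p=1}^Pw_p\|a_p\|,\qquad w_p=(\|\tilde\beta_p\|^{-1}-\nu)_+ . \tag{5}$$

Here $1/0=\infty$ and $\infty\cdot0=0$. Write $\hat f_p=\sum_j\hat\beta_{pj}\phi_{pj}$ and $\hat A=\hat A_{\lambda,\nu}=\{p:\hat\beta_p\ne0\}$. The *oracle estimate* $\hat b$ is the generalized least squares estimate on the groups in $A_T$, extended by zero.

### 3.2. The selection criterion

Let $W=\sigma^2V^{-1}$, $\Pi=I-\mathbf 1\mathbf 1'/n$ and $\Psi(x)=\|x\|^{-1}(I-xx'/\|x\|^2)$. Set

$$\hat u=(Z'Z+G^{-1})^{-1}Z'(Y-X\hat\beta),\qquad \hat\sigma^2=n^{-1}(Y-X\hat\beta)'W(Y-X\hat\beta).$$

The criterion of LHL is

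$$\mathrm{BIC}(\lambda,\nu)=\log\hat\sigma^2+\frac{\|Y-X\hat\beta-Z\hat u\|^2}{n\hat\sigma^2}+\widehat{\mathrm{df}}\,\frac{\log n}{n}. \tag{6}$$

Their degrees of freedom come from differentiating the optimality equations of the selected groups, with the weights held fixed. This gives $\widehat{\mathrm{df}}=1+\operatorname{tr}B+\operatorname{tr}\{(I-W)(\Pi-B)\}$, where

$$B=\Pi V^{-1}X_{\hat A}\Big[X_{\hat A}'V^{-1}X_{\hat A}+\operatorname{diag}\{\lambda w_p\Psi(\hat\beta_p)\}_{p\in\hat A}\Big]^{-1}X_{\hat A}' .$$

## 4. Theoretical results

### 4.1. Oracle property of the adaptive group lasso

The conditions are numbered as in LHL.

**(A.1)** The set $A_T$ and the functions $f_p$, $p\in A_T$, are fixed.

**(A.2)** The ratio of the largest to the smallest knot spacing is bounded.

**(A.3)** The vectors $(X_{i1},\dots,X_{iP})\in[0,1]^P$ are i.i.d., with marginal densities at most $C$. The covariates in $A_T$ have marginal densities at least $c$, and for all splines $g_p$ in the spaces of Section 2,

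$$\operatorname{Var}\sum_{p\in A_T}g_p(X_{1p})\ge c\sum_{p\in A_T}\operatorname{Var}g_p(X_{1p}). \tag{7}$$

**(A.4)** $\mathrm Ef_p(X_{1p})=0$, and $f_p^{(k)}$ is Hölder with exponent $\alpha\in(0,1]$, where $1/2<d=k+\alpha\le d_0$.

**(A.5)** (a) $r\max_{p\in A_0}\|\tilde\beta_p\|=O_p(1)$ for some $r\to\infty$. (b) $\Pr(\min_{p\in A_T}\|\tilde\beta_p\|>1/\nu)\to1$ for every $\nu>0$.

**(A.6)** (a) $m\to\infty$, $m/\sqrt n\to0$ and $m\log(2mP)/n\to0$. (b) $nm^{-d-1/2}+\sqrt{n\log(2mP)}=o(\lambda r)$.

**(A.7)** $\|V\|=O_p(1)$.

Two of these make brief phrases in LHL precise. Neither asks for more than their proof uses.

First, LHL assume a nonzero continuous density. If the joint density of the covariates in $A_T$ is bounded below, then (7), an inequality of the kind used by Stone (1985), follows:

$$\operatorname{Var}\sum_pg_p\ge c\min_{x\in\mathbb R}\int\Big(\sum_pg_p-x\Big)^2=c\sum_p\min_{x\in\mathbb R}\int(g_p-x)^2\ge\frac cC\sum_p\operatorname{Var}g_p .$$

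Marginal conditions alone cannot suffice, since $f_1$ and $f_2$ are not identifiable when $X_{i1}=X_{i2}$. In fact the eigenvalue bound in LHL's Lemma 4 implies (7), by the moment comparison in the proof of Lemma 1 below.

Second, LHL assume that $\|V\|$ is finite, and use this as a bound uniform in $n$. Some such bound is needed: if $Q=1$ and $Z_{i1}=f_1(X_{i1})$, the data reveal only $(1+u_1)f_1$.

**Theorem 1** ($G$ known). *Assume (A.1)–(A.7) and fix $\nu>0$. As $n\to\infty$:*

1. $\Pr\{\operatorname{sign}\|\hat\beta_p\|=\operatorname{sign}\|\beta_p\|\text{ for all }p\}\to1$.
2. $\Pr\{\hat b\text{ is the unique minimizer of }S\}\to1$. *In particular,* $\Pr(\hat\beta=\hat b)\to1$.
3. $\sum_{p=1}^P\|\hat\beta_p-\beta_p\|^2=O_p(m^2/n+m^{1-2d})$.
4. $\sum_{p=1}^P\|\hat f_p-f_p\|^2=O_p(m/n+m^{-2d})$.

This contains Theorem 1 of LHL, whose parts 3 and 4 have the additional terms $o_p(m^2\lambda^2/n^2)$ and $o_p(m\lambda^2/n^2)$. The proof applies unchanged to a sequence $\nu=o(r)$ along which (A.5)(b) holds.

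### 4.2. Consistency of the selection criterion

Theorem 2 of LHL asserts that the global minimizer of (6) yields $\hat\beta=\hat b$ with probability tending to one. Section 5 shows that this is false, and that under their hypotheses even $\hat A=A_T$ can fail. We replace their conditions (B.1)–(B.3) by the following.

**(C.1)** $mP\le n/2$, and with probability tending to one the eigenvalues of $(m/n)X'X$ lie in $[c,C]$.

**(C.2)** $n=o(m^{2d+1}\log n)$.

By Lemma 1, (C.1) is automatic when $P$ is fixed and the joint density of the covariates is bounded below. Condition (C.2) holds for the usual choice $m\asymp n^{1/(2d+1)}$. It is also implicit in condition (c5) of Lian (2011).

**Theorem 2** ($G$ known). *Assume (A.1)–(A.7) with $\lambda=\lambda_n^*$, and (C.1)–(C.2). Fix $\nu^*\ge\nu_0>0$. With probability tending to one, the following hold.*

1. *On every set $\Omega\subset(0,\infty)\times[\nu_0,\infty)$ containing $(\lambda_n^*,\nu^*)$, BIC attains its minimum, and every minimizer yields $\hat\beta=\hat b$.*
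2. *Every pair in $(0,\infty)^2$ with $\hat A\ne A_T$ has strictly larger BIC than some pair with $\hat A=A_T$. Hence every global minimizer selects $A_T$.*

## 5. A counterexample

Take $P=2$, $f_1(x)=x-\frac12$ and $f_2=0$. Let the covariates have joint density $1+(x_1-\frac12)(x_2-\frac12)$. Put $Q=1$, $\sigma=G=1$ and $Z=n^{-1/2}\mathbf 1$, so that $\|V\|=2$. Use step functions on $m$ equal cells ($d_0=d=1$), where $m$ is even, $m\to\infty$ and $m=O(n^{1/3})$. Let $\tilde\beta$ be the unpenalized fit on both covariates.

The calculation for part 3 of Theorem 1, applied to both groups, gives $\|\tilde\beta-\beta\|^2=O_p(1/m)$. Also $\|\beta_1\|$ is of order $\sqrt m$. Thus (A.1)–(A.7) hold with $r=\sqrt m$, $\lambda_n^*=n/m$ and $\nu^*=1$.

Conditions (B.1)–(B.3) of LHL hold as well. They ask that $\lambda_n^*/n\to0$, and that the residual variance of each submodel $A$ converge to a positive limit, which is larger for underfitted models than for $A_T$. Here that limit is $1+\mathrm E\operatorname{Var}(X_{11}\mid X_{1p},\,p\in A)$.

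**Proposition 1.** *In this example, with probability tending to one:*

1. *No global minimizer of BIC yields $\hat\beta=\hat b$.*
2. *If $m\asymp n^{1/6}$, no minimizer of BIC selects $A_T$, whether or not $\nu$ is bounded below.*

*Both statements remain true if $\lambda$ is held at $\lambda_n^*$.*

Part 1 covers $m\asymp n^{1/3}$, where (C.1) and (C.2) hold. So the restriction on $\nu$ in Theorem 2 cannot be dropped. The reason is that a little shrinkage lowers the degrees of freedom to first order and worsens the fit only to second order. The proof in LHL does not consider such correctly selected but shrunken fits. Part 2 shows that (C.2) cannot be dropped either.

## 6. Summary

Under (A.1)–(A.7), the truncated weights vanish on the true components and dominate the oracle scores on all the others. This observation and two elementary lemmas give all four parts of Theorem 1 of LHL. Their Theorem 2 is false as stated. Under the additional conditions (C.1) and (C.2), BIC selects the true components, and it returns the oracle estimate when $\nu$ is kept away from zero. We have not treated estimated $G$ or the selection of random effects.

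## Appendix A: A convenient form of (6)

This appendix is used only for Theorem 2 and Proposition 1. Rescale by setting

$$U=\sqrt{m/n}\,X,\qquad \gamma=\sqrt{n/m}\,\hat\beta,\qquad b=\sqrt{n/m}\,\hat b,\qquad t_p=\sigma^2\sqrt{m/n}\,\lambda w_p .$$

Let $a_j(\gamma)=(Y-U\gamma)'W^j(Y-U\gamma)$ for $j=1,2$. Since $0\prec W\preceq I$, we have $0\le a_2\le a_1$.

We call $\gamma$ the *fit* at $(\lambda,\nu)$. It minimizes $\frac12a_1(\gamma)+\sum_pt_p\|\gamma_p\|$. Its scores $s_p(\gamma)=U_p'W(Y-U\gamma)$ therefore satisfy

$$\|s_p(\gamma)\|\le t_p,\quad\text{with equality if }\gamma_p\ne0. \tag{8}$$

Woodbury's identity gives $Y-X\hat\beta-Z\hat u=W(Y-U\gamma)$. Also, $\widehat{\mathrm{df}}$ equals $\operatorname{tr}(WB)$ plus a term free of $(\lambda,\nu)$. Hence, up to such a term,

$$n\,\mathrm{BIC}=F(\gamma)+D\log n,\qquad F=n\log a_1+n\frac{a_2}{a_1},\qquad D=\operatorname{tr}\{(\Gamma_{\hat A\hat A}+E)^{-1}M_{\hat A\hat A}\}. \tag{9}$$

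Here $\Gamma=U'WU$, $M=U'W\Pi WU$, and $E$ is block diagonal with blocks $t_p\Psi(\gamma_p)$, $p\in\hat A$. By (8), BIC depends on $(\lambda,\nu)$ only through the fit.

## Appendix B: Lemmas

Both lemmas are stated under the conditions of Theorem 1.

**Lemma 1.** *With probability tending to one,*

$$\text{(a)}\quad\max_{p\le P}\|X_p\|^2\le C\frac nm,\qquad\qquad\text{(b)}\quad X_{A_T}'X_{A_T}\succeq c\frac nm I .$$

*Part (b) also holds for any other fixed set of covariates that satisfies the lower bounds in (A.3).*

*Proof.* (a) Put $N_{pj}=\sum_i\phi_{pj}(X_{ip})$. By (2) and Jensen's inequality, $\|X_pa\|^2\le\sum_ja_j^2N_{pj}$, so $\|X_p\|^2\le\max_jN_{pj}$. Since $e^x\le1+2x$ on $[0,1]$,

$$\mathrm Ee^{N_{pj}}\le\exp\{2n\,\mathrm E\phi_{pj}(X_{1p})\}\le e^{Cn/m}.$$

Markov's inequality and (A.6)(a) give $\Pr\{\max_{p,j}N_{pj}>(C+1)n/m\}\le mPe^{-n/m}\to0$.

(b) Let the vector $\psi_i$ list the number $1$ and all $\phi_{pj}(X_{ip})$ with $p\in A_T$. By (2), $\|\psi_i\|^2\le1+|A_T|$. The matrix

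$$\Delta=\frac1n\sum_i\psi_i\psi_i'-\mathrm E\psi_1\psi_1'$$

has expected squared Frobenius norm at most $\mathrm E\|\psi_1\|^4/n$. Hence $\|\Delta\|=O_p(n^{-1/2})=o_p(1/m)$.

Let $g_p$, $p\in A_T$, be splines whose coefficients $a_p$ satisfy (3). Their sample means vanish, so their population means obey $|\mathrm Eg_p|\le\|\Delta\|\|a_p\|$. By (A.3) and (2), simultaneously for all such $a$,

$$\begin{aligned}\frac1n\|X_{A_T}a\|^2&\ge\mathrm E\Big(\sum_pg_p\Big)^2-\|\Delta\|\|a\|^2\\&\ge c\sum_p\{\mathrm Eg_p^2-(\mathrm Eg_p)^2\}-\|\Delta\|\|a\|^2\ \ge\ \frac{c-o_p(1)}m\|a\|^2 .\qquad\square\end{aligned}$$

Write $\eta=V^{-1/2}(Y-X\beta)$ and $\kappa_J^2=m+\log J+nm^{-2d}$.

**Lemma 2.** *Let $B_1,\dots,B_J$ be matrices with at most $m$ rows that depend only on the covariates. Then $\max_j\|B_j\eta\|\le O_p(\kappa_J)\max_j\|B_j\|$.*

*Proof.* We may assume $\|B_j\|\le1$. By (1), (4) and $V\succeq\sigma^2I$, we have $\eta=z+\delta$, where $z\sim N(0,I)$ given the covariates and $\|\delta\|=O_p(\sqrt n\,m^{-d}+1)$. Each $\|B_jz\|^2$ is stochastically dominated by $\chi_m^2$, and $\mathrm Ee^{\chi_m^2/4}=2^{m/2}\le e^m$. Markov's inequality gives

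$$\Pr\Big\{\max_j\|B_jz\|^2>4(m+\log J+x)\Big\}\le e^{-x}.\qquad\square$$

## Appendix C: Proofs of theorems

**Proof of Theorem 1.** Let $H$ be the orthogonal projection onto the column space of $V^{-1/2}X_{A_T}$. The scores at the oracle estimate are

$$\xi_p=X_p'V^{-1}(Y-X\hat b)=X_p'V^{-1/2}(I-H)\eta .$$

They vanish for $p\in A_T$. Lemma 1(a), Lemma 2 and (A.6)(b) give

$$\max_p\|\xi_p\|=O_p\big(\sqrt{n/m}\,\kappa_P\big)=O_p\Big(\sqrt{n+nm^{-1}\log P}+nm^{-d-1/2}\Big)=o_p(\lambda r).$$

By (A.5)(a), $\max_{p\in A_0}w_p^{-1}=O_p(1/r)$. So, with probability tending to one, $\|\xi_p\|<\lambda w_p$ for all $p\in A_0$ and, by (A.5)(b), $w_p=0$ for all $p\in A_T$. On this event, for every $h$,

$$S(\hat b+h)-S(\hat b)=\frac12\|V^{-1/2}Xh\|^2+\sum_{p\in A_0}\big(\lambda w_p\|h_p\|-\xi_p'h_p\big). \tag{10}$$

The sum is positive unless $h$ vanishes on $A_0$. In that case the first term is positive unless $h=0$, by Lemma 1(b). This proves part 2, and it remains to prove the other parts for $\hat b$.

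On $A_T$ we have $\hat b-\beta=(X_{A_T}'V^{-1}X_{A_T})^{-1}X_{A_T}'V^{-1/2}\eta$. The inverse has norm $O_p(m/n)$, by Lemma 1(b) and (A.7). Lemma 1(a) and Lemma 2 with $J=|A_T|$ then give

$$\|\hat b-\beta\|^2=O_p\Big(\frac{m^2}{n^2}\cdot\frac nm\,(m+nm^{-2d})\Big)=O_p\Big(\frac{m^2}n+m^{1-2d}\Big).$$

This is part 3, and part 4 follows from (2) and (4). For $p\in A_T$, the splines with coefficients $\beta_p$ and $\hat b_p$ both converge in probability to $f_p\ne0$. For $p\in A_0$, both are zero. This gives part 1. $\square$

**Proof of Theorem 2.** We use the notation of Appendix A. Put

$$L=\log n,\qquad\kappa=\kappa_P,\qquad h=\gamma-b,\qquad\ell=\sum_{q\in A_0}\|h_q\| .$$

By (C.1), $\log P\le L$. By (C.2), $m$ exceeds a positive power of $n$. Together with (C.2) and (A.6)(a), these give

$$\kappa^2=o(mL),\qquad mL=o(n),\qquad mL/\sqrt n=O(\kappa). \tag{11}$$

Fix $\varepsilon>0$, and let constants depend on $\varepsilon$. For large $n$, the following hold together with probability at least $1-\varepsilon$.

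- The eigenvalues of $\Gamma$, $U'W^2U$ and $M$ lie in $[c,C]$. This uses (C.1), (A.7), and the bound $\|x\|\|\Pi Wx\|\ge x'Wx$ for centered $x$.
- $\|U_p'W^j(Y-Ub)\|\le C\kappa$ for all $p$ and $j=1,2$. This follows from Lemma 2, since $Y-Ub=V^{1/2}(I-H)\eta$.
- The fit at $(\lambda_n^*,\nu^*)$ is $b$, and $\|b_p\|\ge2c_0\sqrt n$ on $A_T$ for some $c_0>0$. This follows from Theorem 1 and (2).
- $cn\le\min a_1\le a_1(0)\le Cn$. Indeed, given the covariates, $\min a_1/\sigma^2$ is noncentral chi-square with at least $n/2$ degrees of freedom, and $\|Y\|^2=O_p(n)$.

We work on this event. Every fit has $a_1(\gamma)\le a_1(0)$, so $a_1(\gamma)\asymp n$.

*Step 1: the term $F$.* Let $\rho=a_2(b)/a_1(b)\in[0,1]$. From $\log x\ge1-1/x$,

$$F(\gamma)-F(b)\ge\frac n{a_1(\gamma)}\Big[(1-\rho)\{a_1(\gamma)-a_1(b)\}+a_2(\gamma)-a_2(b)\Big].$$

Expanding the two quadratics, we find that every fit satisfies

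$$F(\gamma)-F(b)\ge c\|h\|^2-C\kappa(\|h\|+\ell). \tag{12}$$

Also $\nabla F=(n/a_1)\{(1-a_2/a_1)\nabla a_1+\nabla a_2\}$. So on any ball $\|h\|\le C\kappa$, each block of $\nabla F$ has norm $O(\kappa)$, uniformly over the blocks.

*Step 2: the term $D$.* Partition the matrices in $D$ according to $A_1=\hat A\cap A_T$ and $A_2=\hat A\cap A_0$. Put $\Lambda=\Gamma_{11}+E_{11}$ and $D_T=\operatorname{tr}(\Lambda^{-1}M_{11})$. Block inversion gives $D=D_T+\operatorname{tr}(\Sigma^{-1}R'M_{\hat A\hat A}R)$, where

$$R=\begin{pmatrix}-\Lambda^{-1}\Gamma_{12}\\ I\end{pmatrix},\qquad\Sigma=\Gamma_{22}+E_{22}-\Gamma_{21}\Lambda^{-1}\Gamma_{12}\preceq CI+E_{22}.$$

Since $R'R\succeq I$ and $\Psi(x)\preceq I/\|x\|$,

$$D-D_T\ge cm\sum_{q\in A_2}\frac{\|h_q\|}{y_q},\qquad y_q:=\|h_q\|+t_q\le C\kappa+\|h_q\|+\|(\Gamma h)_q\| . \tag{13}$$

The last bound uses (8) and $s_q(\gamma)=s_q(b)-(\Gamma h)_q$.

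On the ball $\|h\|\le c_0\sqrt n$ we have $A_1=A_T$. By (8), the blocks of $E_{11}$ are then $\|(\Gamma h)_p\|\Psi(\gamma_p)$. This formula defines $D_T$ on the whole ball. There $\Psi(\gamma_p)$ has norm at most $C/\sqrt n$ and Lipschitz constant at most $C/n$. Hence $E_{11}$ and $\Lambda^{-1}$ are $C/\sqrt n$-Lipschitz. These matrices have order at most $Cm$, so (11) shows that

$$LD_T\text{ is }C\kappa\text{-Lipschitz on }\{\|h\|\le c_0\sqrt n\}. \tag{14}$$

For fits outside the ball, use $D_T\ge0$ and $D_T(b)\le Cm$. In both cases, $LD_T\ge LD_T(b)-C\kappa\|h\|$.

*Step 3: comparison with the oracle.* By (13), $\sum_{q\in A_2}\|h_q\|y_q\le C(\kappa\ell+\|h\|^2)$. Apply the inequality $1/y\ge1/\tau-y/\tau^2$ with $\tau=K_0\sqrt{mL}$ to get

$$L(D-D_T)\ge cK_0^{-1}\sqrt{mL}\,\ell-CK_0^{-2}(\kappa\ell+\|h\|^2).$$

Take the constant $K_0$ large, and add (12) and the bound on $LD_T$. By (11), every fit satisfies

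$$n\{\mathrm{BIC}(\lambda,\nu)-\mathrm{BIC}(\lambda_n^*,\nu^*)\}\ge c\|h\|^2-C\kappa\|h\|+c\sqrt{mL}\,\ell . \tag{15}$$

Suppose that $t_p=0$ for all $p\in A_T$. Then (8) gives $(\Gamma h)_p=0$ on $A_T$, so $\|h\|\le C\ell$. By (11), the right side of (15) is then positive unless $h=0$. By (A.5)(b), with probability tending to one this case covers all $\nu\ge\nu_0$. This proves part 1.

*Step 4: removing false groups by raising $\lambda$.* For part 2, we need only consider fits whose BIC is at most $\mathrm{BIC}(\lambda_n^*,\nu^*)$. For these, (15) gives $\|h\|+\ell\le C\kappa=o(\sqrt n)$, so $\hat A\supset A_T$. Suppose that $\ell>0$, and let $t_0=\min_{q\in A_0}t_q<\infty$.

Let $K\ge1$ be a constant, chosen below. By (A.5), with probability tending to one, $K\|\tilde\beta_q\|\le\|\tilde\beta_p\|$ for all $q\in A_0$ and $p\in A_T$. Then $w_p\le w_q/K$ for every $\nu$, and so $t_p\le t_0/K$ on $A_T$. Step 3 therefore excludes $t_0=0$.

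Multiply $\lambda$ by $1+K\ell/t_0$. This raises each $t_q$, $q\in A_0$, by at least $K\ell$, and each $t_p$, $p\in A_T$, by at most $\ell$. Let $\gamma^\circ$ minimize the new objective among vectors supported on $A_T$.

The restrictions of $\gamma$ and $\gamma^\circ$ to $A_T$ minimize two $c$-strongly convex functions. Their difference consists of an affine term coming from $\gamma_{A_0}$ and the added penalty, so it is $C\ell$-Lipschitz. The two restrictions are thus within $C\ell$ of each other. Consequently

$$\sum_p\|\gamma_p^\circ-\gamma_p\|\le C_1\ell,\qquad\|s_q(\gamma^\circ)\|\le t_q+C_1\ell\quad(q\in A_0),$$

with $C_1\ge1$ independent of $K$. Choose $K=C_1$. Then $\gamma^\circ$ satisfies the optimality conditions on $A_0$ too, so it is the fit at the new $\lambda$. It lies within $C\kappa$ of $b$, so it selects exactly $A_T$.

By Step 1, (13) and (14), passing from $\gamma$ to $\gamma^\circ$ lowers $n\,\mathrm{BIC}$ by at least

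$$(cmL/\kappa-C\kappa)\,\ell ,$$

which is positive by (11). Since $\varepsilon$ was arbitrary, the theorem follows. $\square$

**Proof of Proposition 1.** Here $W=I-\mathbf 1\mathbf 1'/(2n)$, so $WU=U$ and $M=\Gamma$. With $\mathrm{RSS}=\|\Pi Y-U\gamma\|^2$, we have $a_j=\mathrm{RSS}+2^{-j}n\bar Y^2$. Both terms of $F$ are therefore smooth nondecreasing functions of RSS.

*Part 1.* By the proof of Theorem 1, with probability tending to one we have $b_1\ne0$, $\|\tilde\beta_1\|>1$, and $\|s_2(b)\|<t_2$ at $(\lambda_n^*,1)$. Fix such data. Keep $\lambda=\lambda_n^*$ and lower $\nu$ to just below $1/\|\tilde\beta_1\|$. This does not decrease $t_2$, and it makes $t=t_1$ an arbitrarily small positive number.

The minimizer supported on group 1 is $b+O(t)$. For small $t$ it is the fit, because the inequality for $s_2$ is strict. Its RSS, and hence $F$, differs from that of $b$ by $O(t^2)$. On the other hand,

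$$D=m-1-t\operatorname{tr}\{\Gamma_{11}^{-1}\Psi(b_1)\}+O(t^2),$$

and the trace is positive for $m\ge3$. So for small $t$ this fit has strictly smaller BIC than $b$.

*Part 2.* Let $H_1$ be the projection onto step functions of the first covariate, constants included. Let $\zeta_i$ be $X_{i1}$ minus the midpoint of its cell, and put $v_i=\operatorname{sign}(X_{i2}-\frac12)$ and $e=Zu+\epsilon$. The centered oracle residual is $(I-H_1)(\zeta+e)$.

Direct integration gives $\mathrm Ev_i\zeta_i=1/(48m^2)$. Given the cells, the $\zeta_i$ are independent and centered, so $\mathrm E\|H_1\zeta\|^2\le1$. Also $v'(I-H_1)e=O_p(\sqrt n)$. Hence

$$v'(I-H_1)(\zeta+e)=\frac n{48m^2}+O_p(\sqrt n),$$

which is of order $n^{2/3}$. The vector $\Pi v$ lies in the column space of $X_2$ and has squared norm at most $n$. So, with probability tending to one, the unpenalized fit on both groups lowers RSS by at least $cn^{1/3}$ relative to $b$. Since $a_1(b)\le Cn$, it also lowers $F$ by at least $cn^{1/3}$.

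This unpenalized fit is obtained for every $\lambda$ once $\nu$ is large, and it has $D\log n\le2m\log n=o(n^{1/3})$. Every fit supported on group 1 has $F\ge F(b)$ and $D\ge0$, and therefore has larger BIC. $\square$
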